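\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\half}{\tfrac12}
\newcommand{\bn}{\bm{n}}
\newcommand{\Rot}{\mathsf{R}}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Conservation Laws and the Limit Problem of Bernstein Polynomial Direct Methods in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein polynomials converge slowly, and direct methods built on them are usually understood to give up speed in exchange for good geometric properties. This paper shows that, when the dynamics have a conservation law, the first order error can change the limit itself. We study the method of order $N$ that imposes the dynamics at the control points, up to a tolerance $\delta_N\ge0$ that tends to zero. The problems are smooth and control-affine, convex in the control, with a compact constraint set, and their boundary conditions fix the conserved quantities at both ends. We identify an explicit limit problem, determined by $\lim N\delta_N$. If it has a regular optimal solution, then the discrete optimal values and, along subsequences, the discrete optimal solutions converge to its own. The limit problem is the original one with an additional integral constraint for each independent conserved quantity whose Hessian vanishes on the control directions. For nontrivial minimum-energy attitude maneuvers with prescribed end quaternions and loose bounds, regularity always holds. The unrelaxed method is then feasible for all large $N$. Yet its limit cost is at least three times the optimum for a constant-torque spin-up of a spherical body, and it exceeds the optimum for all small rest-to-rest slews of a triaxial body about an axis outside the principal planes. For small maneuvers of either kind, costate estimates obtained from Karush--Kuhn--Tucker multipliers grow at least linearly in $N$.
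\end{abstract}

\section{Introduction}

Many models used in motion planning evolve on a curved subset of their state space. The attitude of a spacecraft, a multirotor or an underwater vehicle is commonly stored as a unit quaternion or a rotation matrix, and a free-floating mechanism conserves angular momentum. A planner that is asked to connect two given states of such a system prescribes the conserved quantity twice, once at each end. In continuous time the repetition has no effect.

Direct methods replace the planning problem by a nonlinear program (NLP). In the Bernstein method \cite{cichella2021,source}, the unknowns are the control points of polynomials of degree $N$, and the dynamic and path constraints are imposed at these points. Convex path constraints then hold for all times. Following the theory of consistent approximations \cite{polak}, the analysis of the method relaxes the dynamics by a tolerance $\delta_N$ that is large enough for the samples of the unknown solution to be feasible. In this setting Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{source} prove a covector mapping theorem, assuming that the control polygons of the solutions and of the multipliers converge. Their computations, on two scalar problems, use $\delta_N=0$. The question behind their work is whether the NLP represents the continuous problem faithfully. For zero or small tolerance their theorems do not decide it.

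Conservation laws are known to cause trouble in direct methods. Redundant boundary conditions destroy constraint qualifications, and reformulations that remove them are given in \cite{sternberg,groszanon}. Drift from the constraint manifold in collocation is studied in \cite{bordalba}, and Neuenhofen \cite{neuenhofen} uses a quaternion slew to show that collocation can fail on a feasible, overdetermined problem. Closest to the present paper, Sharma, Goh, A\c{c}{\i}kme\c{s}e and Djeumou \cite{sharma} observe numerically that quaternion drift in a Lobatto IIIA transcription produces a markedly suboptimal rocket landing. It is also classical that endpoint constraints may have to be perturbed for discrete optimal values to converge \cite{mordukhovich}. To our knowledge, none of these works determines what the discrete problems converge to.

This paper determines the limit for the Bernstein method. The mechanism is easiest to see for the quaternion equation $\dot q=\half q\omega$. With $\delta_N=0$, taking the inner product of the $j$th dynamic constraint with the control point $q_j$ and summing over $j$ gives
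\begin{equation}\label{eq:intro}
(N+1)\big(|q_N|^2-|q_0|^2\big)=\sum_{i=0}^{N-1}(N-1-2i)\,|q_{i+1}-q_i|^2 .
\end{equation}
If both end quaternions have unit length, the sum must vanish. For a smooth motion this says that $\int_0^1(1-2t)|\omega|^2dt=0$, a condition that is no part of the original problem. Since the weight changes sign, the NLP can meet the condition by distorting the maneuver. It may also try to meet it by oscillations, which the Bernstein differentiation matrix amplifies by a factor of up to $\sqrt N$ near $t=\half$. The main task is to decide which of the two occurs.

We treat smooth control-affine problems that are convex in the control and have a compact constraint set. State constraints and discontinuous controls are allowed. The results are as follows.
\begin{itemize}
\item Each conserved quantity that is fixed at both ends, and whose Hessian vanishes on the control directions, imposes an explicit integral constraint on all limits of feasible points when $N\delta_N$ has a finite limit. Under a regularity condition there are no further restrictions, and the method converges to the problem with these constraints added (Theorems \ref{thm:feas}--\ref{thm:limit}). This includes $\delta_N=0$, and no convergence of control polygons is assumed.
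\item For such tolerances, if the controls converge strongly and the limit is not an extremal of the original problem on a controllable initial or final arc free of active constraints, then the costate estimates grow at least like $N$ (Theorem \ref{thm:costate}).
\item For minimum-energy attitude maneuvers with loose bounds we verify regularity, and we show that the limit is wrong for standard maneuvers (Theorems \ref{thm:body} and \ref{thm:wrong}). In an example where the angular velocity is the control, the limit is correct but the cost error is at least of order $N^{-1/2}$ (Theorem \ref{thm:kin}).
\end{itemize}
These results do not contradict the conditional theorems of \cite{source}. They describe what happens below the tolerance required there. The division of the proof into a recovery sequence and a lower bound is that of $\Gamma$-convergence \cite{dalmaso}. The expansion of a discrete solution into smooth and alternating parts is borrowed from the theory of multistep methods \cite[Chapter XV]{hlw}.

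Section \ref{sec:background} derives the properties of the differentiation matrix that we need. Section \ref{sec:problem} states the continuous, discrete and limit problems. Section \ref{sec:main} proves convergence to the limit problem, and Section \ref{sec:costate} deals with the multipliers. Attitude control is treated in Section \ref{sec:examples}, and Section \ref{sec:conclusions} concludes.

\section{Notation and mathematical background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of a function or a finite sequence. Smooth means $\mathcal C^\infty$. Constants $C$, and those implied by $O(\cdot)$, do not depend on $N$. Let
\[
t_j=\frac jN,\quad w=\frac1{N+1},\quad m=\Big\lfloor \frac N2\Big\rfloor,\quad s_i=1-t_i-t_{i+1},\quad \rho_j=|1-2t_j|+N^{-1/2}.
\]
Neighboring values of $\rho_j$ are comparable, $|s_i|\le\rho_i$, and
\begin{equation}\label{eq:sums}
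\sum_j\rho_j^{-1}\le CN\log N,\qquad \sum_j\rho_j^{-2}\le CN^{3/2},\qquad \sum_j\rho_j^{-4}\le CN^{5/2}.
\end{equation}

Control points $x_0,\dots,x_N$ define the Bernstein polynomial $\sum_jx_j\binom Njt^j(1-t)^{N-j}$. Its control polygon has slopes $\Delta_i=\Delta_i(x)=N(x_{i+1}-x_i)$ and edge midpoints $y_i=\half(x_i+x_{i+1})$. In degree $N$, the control points of its derivative are \cite[Lemma 5]{source}
\begin{equation}\label{eq:D}
(Dx)_j=t_j\Delta_{j-1}+(1-t_j)\Delta_j,\qquad j=0,\dots,N,
\end{equation}
where terms with zero weight are omitted. Summing Equation \eqref{eq:D} gives
\begin{equation}\label{eq:sum}
w\sum_{j=0}^l(Dx)_j=x_l-x_0+w(1-t_l)\Delta_l .
\end{equation}
For the samples $X_j=X(t_j)$ of a smooth function and any $K$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
(DX)_j=\dot X(t_j)+\sum_{l=1}^{K-1}\frac{1-t_j+(-1)^lt_j}{(l+1)!\,N^l}X^{(l+1)}(t_j)+O(N^{-K}).
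\end{equation}
For an alternating sequence $x_j=(-1)^jY_j$, we have exactly
\begin{equation}\label{eq:alt}
(Dx)_j=-(-1)^j\big(2N(1-2t_j)Y_j+(DY)_j\big).
\end{equation}

\begin{lem}[Recovery of the slopes]\label{lem:slopes}
The $N$ equations $t_jv_{j-1}+(1-t_j)v_j=z_j$, $j\ne m$, have a unique solution $v_0,\dots,v_{N-1}$. If $|z_j|\le Z\rho_j^{-\ell}$ with $\ell\in\{0,1\}$, then $|v_i|\le CZ\rho_i^{-\ell-1}$.
\end{lem}
\noindent\textbf{Proof:} The equations with $j<m$ determine $v_0,\dots,v_{m-1}$ by forward recursion. For $t\le\half$ we have $t/(1-t)\le2t\le\ee^{-(1-2t)}$. Also $\rho_j\ge\rho_i$ for $j\le i<m$. Hence
\[
|v_i|\le2Z\rho_i^{-\ell}\sum_{l=0}^i\ \prod_{j=i-l+1}^i\frac{t_j}{1-t_j}\le2Z\rho_i^{-\ell}\sum_{l\ge0}\ee^{-l(1-2t_i)-l(l-1)/N}\le CZ\rho_i^{-\ell-1}.
\]
The equations with $j>m$ determine $v_{N-1},\dots,v_m$ by backward recursion, and the estimate is symmetric. \qed

\medskip
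Suppose that $Dx$ is bounded. Lemma \ref{lem:slopes} and the identity $\Delta_{j-1}+\Delta_j=2(Dx)_j+(1-2t_j)(\Delta_{j-1}-\Delta_j)$ give
\begin{equation}\label{eq:apriori}
|\Delta_i|\le C\rho_i^{-1},\qquad |\Delta_{i-1}+\Delta_i|\le C,\qquad |y_i-y_{i-1}|\le CN^{-1}.
\end{equation}
Thus large slopes can occur only near the middle of the interval, and they must alternate. The next lemma extends Equation \eqref{eq:intro} to general functions in spite of these large slopes.

\begin{lem}[Discrete balance law]\label{lem:balance}
Let $\phi$ be smooth, let $k\in\IR$ and $\beta_j=\ee^{kt_j}$, and suppose that $\|x\|+\|Dx\|\le C$. Then, with $\phi_j=\phi(x_j)$,
\begin{multline}\label{eq:balance}
N(\ee^k\phi_N-\phi_0)=\sum_{j=0}^N\beta_j\big(\phi_x(x_j)(Dx)_j+k\phi_j\big)\\
+\frac1{2N}\sum_{i=0}^{N-1}\beta_is_i\,\phi_{xx}(y_i)[\Delta_i,\Delta_i]+O\big(N^{-1/2}+\max_j|\phi_j|\big).
\end{multline}
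\end{lem}
\noindent\textbf{Proof:} Put $Q_i=\phi_{xx}(y_i)[\Delta_i,\Delta_i]$ and $T_i=\phi_{xxx}(y_i)[\Delta_i,\Delta_i,\Delta_i]$. Expansion about $y_i$ gives
\[
\phi_x\Big(y_i\pm\frac{\Delta_i}{2N}\Big)\Delta_i=N(\phi_{i+1}-\phi_i)\pm\frac{Q_i}{2N}+\frac{T_i}{12N^2}+O(N^{-3}\rho_i^{-4}).
\]
In $\sum_j\beta_j\phi_x(x_j)(Dx)_j$, the expression with the upper sign has weight $\beta_{i+1}t_{i+1}$ and the one with the lower sign has weight $\beta_i(1-t_i)$. The difference of these weights is $-\beta_is_i+O(N^{-1})$. Their sum is $a_i=\beta_i\big(1+N^{-1}+(\ee^{k/N}-1)t_{i+1}\big)$. By \eqref{eq:sums},
\[
\sum_j\beta_j\phi_x(x_j)(Dx)_j=N\sum_ia_i(\phi_{i+1}-\phi_i)-\frac1{2N}\sum_i\beta_is_iQ_i+\frac1{12N^2}\sum_ia_iT_i+O(N^{-1/2}).
\]
The cubic terms cancel in pairs. Indeed, \eqref{eq:apriori} gives
\[
|a_{i-1}T_{i-1}+a_iT_i|\le C(\rho_i^{-2}+N^{-1}\rho_i^{-3})\le C\rho_i^{-2},
\]
and $T_0$, $T_{N-1}$ are bounded, so the total contribution of these terms is $O(N^{-1/2})$. Finally, $N(a_j-a_{j-1})=k\beta_j+O(N^{-1})$, $Na_0=N+O(1)$ and $Na_{N-1}=N\ee^k+O(1)$. Summation by parts turns the first sum on the right into $N(\ee^k\phi_N-\phi_0)-k\sum_j\beta_j\phi_j+O(\max_j|\phi_j|)$. \qed

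\section{Problem formulation}\label{sec:problem}

\begin{prob}[Problem $P$]
Find a Lipschitz function $x:[0,1]\to\IR^{n_x}$ and a bounded measurable function $u:[0,1]\to\IR^{n_u}$ that minimize
\[
I(x,u)=E(x(0),x(1))+\int_0^1F(t,x,u)\,dt
\]
subject to $(x(0),x(1))\in\cB$ and, almost everywhere,
\[
\dot x=f(x,u):=f_0(x)+G(x)u,\qquad h(x,u)\le0 .
\]
\end{prob}

\begin{asm}\label{asm:data}
The functions $E,F,f_0,G,h$ are smooth, $F$ and the components of $h$ are convex in $u$, and the set $\{(x,u):h(x,u)\le0\}$ is compact.
\end{asm}

\begin{asm}\label{asm:inv}
There are a smooth map $\phi:\IR^{n_x}\to\IR^r$ and a constant $k\in\IR$ such that $\phi_x$ has rank $r$ on $\cM=\phi^{-1}(0)$, and
\begin{equation}\label{eq:cons}
\phi_x(x)f(x,u)=-k\phi(x)
\end{equation}
for all $u$ and all $x$ in a neighborhood of $\cM$. The set $\cB$ is a closed smooth submanifold of $\cM\times\cM$.
\end{asm}

For $k=0$ the components of $\phi$ are conserved quantities. The case $k>0$ covers models to which a stabilizing term has been added in the manner of Baumgarte \cite{baumgarte}. We allow $r=0$, in which case $\cM=\IR^{n_x}$. Components of $h$ may be independent of $u$.

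The discretization is that of \cite{source}.

\begin{prob}[Problem $P_N$]
Find control points $x_j,u_j$, $j=0,\dots,N$, that minimize
\[
I_N=E(x_0,x_N)+w\sum_{j=0}^NF(t_j,x_j,u_j)
\]
subject to $(x_0,x_N)\in\cB$ and
\[
|(Dx)_j-f(x_j,u_j)|\le\delta_N,\qquad h(x_j,u_j)\le0,\qquad j=0,\dots,N .
\]
\end{prob}

\begin{asm}\label{asm:tol}
The tolerances $\delta_N\ge0$ satisfy $\delta_N\to0$ and $N\delta_N\to\gamma\in[0,\infty]$.
\end{asm}

Let $u^N$ be the step function equal to $u_j$ on $[jw,(j+1)w)$, and use the same notation for other sequences. We say that control points \emph{converge} to $(x,u)$ if $\max_j|x_j-x(t_j)|\to0$ and $u^N\to u$ weakly$^*$ in $L^\infty$. The Bernstein polynomials of the states then converge uniformly to $x$ \cite[Lemma 4]{source}.

To state the limit problem, define the subspaces of $\IR^r$
\[
S(x)=\operatorname{span}\{\phi_{xx}(x)[G(x)v,G(x)v]:v\in\IR^{n_u}\},\qquad S=\sum_{x\in\cM}S(x),
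\]
and let $\Pi$ be the orthogonal projection onto $S^\perp$. Thus $\theta\in S^\perp$ exactly when, on $\cM$, the Hessian of $\theta^\top\phi$ vanishes on the control directions. If $G$ is constant, differentiating $\phi_xG=0$ shows that $S=\{0\}$. For bounded measurable $d:[0,1]\to\IR^{n_x}$, put
\[
\cA(x,u,d)=\int_0^1\ee^{kt}\Big(\frac{1-2t}2\,\phi_{xx}(x)[f(x,u),f(x,u)]+\phi_x(x)d\Big)dt .
\]

\begin{prob}[Problem $P^\gamma$]
Solve Problem $P$ with the additional requirement that
\begin{equation}\label{eq:hidden}
\Pi\cA(x,u,d)=0\quad\text{for some bounded measurable $d$ with }\|d\|\le\gamma .
\end{equation}
\end{prob}

The optimal values of the three problems are denoted by $V$, $V_N$ and $V^\gamma$, with the value $+\infty$ for an infeasible problem. Problem $P^0$ has $\dim S^\perp$ additional isoperimetric constraints. Problem $P^\infty$ is Problem $P$, since $\phi_x$ has full rank.

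We also need a nondegeneracy condition. Define matrices $B_l(x,v)$ by
\[
B_0=G(x),\qquad B_{l+1}=f_x(x,v)B_l+(\partial_xB_l)f(x,v).
\]

\begin{defn}\label{def:reg}
A feasible pair $(x,u)$ of Problem $P^\gamma$ is \emph{regular} if the following hold for some $d$ satisfying \eqref{eq:hidden}.
\begin{enumerate}
\item[(a)] Let $\bm e$ be a submersion on $\cM\times\cM$ that defines $\cB$ near $(x(0),x(1))$, and regard the state as a function of $\pi=(x(0),u,d)\in\cM\times L^\infty\times L^\infty$. The map $\cE(\pi)=(\bm e(x(0),x(1)),\Pi\cA)$, whose last component takes values in $S^\perp$, has a surjective derivative. The kernel of this derivative contains a direction, with variations $(\xi,\eta,d')$ of $(x,u,d)$, such that
\[
\operatorname{ess\,sup}\,(h+h_x\xi+h_u\eta)<0,\qquad \|d+d'\|<\gamma .
\]
If $\gamma=0$, then $d$ is held at zero and the last inequality is omitted.
\item[(b)] $S(x(\half))=S$.
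\item[(c)] Either $\delta_N\ge N^{-\nu}$ for some $\nu$ and all large $N$, or there are $v\in\IR^{n_u}$ and $\kappa\ge0$ with
\begin{equation}\label{eq:rank}
\operatorname{rank}\,[B_0,\dots,B_\kappa]\big(x(\half),v\big)=n_x .
\end{equation}
\end{enumerate}
\end{defn}

\begin{rem}
Condition (a) is the Mangasarian--Fromovitz condition on $\cM$. Condition (b) is automatic for constant $G$, and (c) is automatic for $\gamma>0$. The recursion for $B_l$ has a sum where the Lie bracket has a difference. For this reason \eqref{eq:rank} can hold although the system cannot leave $\cM$, and it does hold in both examples of Section \ref{sec:examples}.
\end{rem}

\section{Feasibility and consistency of Problem $P_N$}\label{sec:main}

We first show that every regular pair of Problem $P^\gamma$ is a limit of feasible points of Problem $P_N$. We then show that every such limit is feasible for Problem $P^\gamma$. The two statements together identify the limit of the method.

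For $\delta_N=0$, the dynamics consist of $N+1$ equations for $N$ slopes. The following lemma deals with the extra equation.

\begin{lem}[Removal of a small residual]\label{lem:exact}
Let $x(t)$ solve $\dot x=f(x,v)$, with $v$ constant, on a compact interval $\mathcal T$ that has $\half$ in its interior, and let \eqref{eq:rank} hold. Let $(\hat x_j,\hat u_j)$ be bounded and satisfy
\[
(D\hat x)_j-f(\hat x_j,\hat u_j)=O(N^{-2\kappa-5}),\qquad j=0,\dots,N.
\]
Suppose that $\hat u_j=v$ and $\hat x_j=X^N(t_j)$ for $t_j\in\mathcal T$, where $X^N\to x$ in $\mathcal C^\infty(\mathcal T)$. Then, for large $N$, a correction of size $O(N^{-2})$ that leaves $\hat x_0$ unchanged makes all residuals zero. If the data depend continuously on a parameter in a compact set and the hypotheses hold uniformly, then the conclusion holds uniformly and the correction is continuous in the parameter.
\end{lem}

\noindent\textbf{Proof:} Put $A_j=f_x(\hat x_j,\hat u_j)$ and $G_j=G(\hat x_j)$. For sequences with $\xi_0=0$, let $L(\xi,\eta)_j=(D\xi)_j-A_j\xi_j-G_j\eta_j$. We construct a right inverse of $L$ with polynomially bounded norm.

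\emph{Step 1: the equations with $j\ne m$.} Suppose that $L(\xi,0)_j=z_j$ for $j\ne m$. By Lemma \ref{lem:slopes}, all slopes of $\xi$, and hence also $(D\xi)_m$, are bounded by $C\sqrt N(\|\xi\|+\|z\|)$. Equation \eqref{eq:sum} gives
\[
|\xi_l|\le Cw\sum_{j<l}|\xi_j|+C\|z\|+CN^{-1/2}\|\xi\| .
\]
By Gronwall's inequality, $\|\xi\|\le C\|z\|$ for large $N$. The system is square, so it is uniquely solvable.

\emph{Step 2: the equation with $j=m$.} Let $g_j=(-1)^{j-m}\binom Nj/\binom Nm$. Then $|g_j|\le1$, $|g_{m+i}|\to1$ for fixed $i$, and $g_j$ is exponentially small when $t_j$ stays away from $\half$. Since $(N-j)g_j=-(j+1)g_{j+1}$, any two sequences satisfy
\[
\sum_jg_j\Psi_j(D\xi)_j=\sum_jg_j(D\Psi)_j\xi_j .
\]
Using \eqref{eq:taylor} and solving linear differential equations order by order, we find a matrix function $\Psi=\sum_{l\le\kappa+1}N^{-l}\Psi^{[l]}$ on $\mathcal T$, equal to the identity at $\half$, whose samples satisfy $(D\Psi)_j-\Psi_jA_j=O(N^{-\kappa-2})$ at the interior nodes of $\mathcal T$. We extend it by zero. Then
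\begin{equation}\label{eq:pair}
\sum_jg_j\Psi_j\big((D\xi)_j-A_j\xi_j\big)=O(N^{-\kappa-1})\|\xi\| .
\end{equation}
In $\mathcal C^\infty(\mathcal T)$, $\Psi$ converges to a solution of $\dot\Psi=\Psi f_x(x,v)$, and for this solution $(d/dt)^l(\Psi G)=\Psi B_l$.

Given $a=(a_0,\dots,a_\kappa)$ with $a_l\in\IR^{n_u}$, set
\[
\eta_{m+i}=g_{m+i}^{-1}\sum_{l=i}^\kappa(-1)^{l-i}\binom liN^la_l,\qquad 0\le i\le\kappa,
\]
and $\eta_j=0$ otherwise. The sum $\sum_jg_j\Psi_jG_j\eta_j$ is a combination of difference quotients of $\Psi G$. It equals $\sum_l(B_l+o(1))a_l$, with $B_l$ evaluated at $(x(\half),v)$. Given $z$, let $\xi$ solve $L(\xi,\eta)_j=z_j$ for $j\ne m$, so that $\|\xi\|\le C(\|z\|+N^\kappa|a|)$. The remaining defect is linear in $(z,a)$, and \eqref{eq:pair} gives
\[
L(\xi,\eta)_m-z_m=-\sum_l(B_l+o(1))a_l+O(N\|z\|).
\]
By \eqref{eq:rank}, it vanishes for some $a$ with $|a|\le CN\|z\|$. So $L$ has a right inverse of norm $O(N^{\kappa+1})$. Its Moore--Penrose inverse $L^+$, which is continuous in the data, therefore has norm $O(N^{\kappa+2})$ for $\|\cdot\|$.

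\emph{Step 3: the nonlinear equations.} We seek the correction in the form $L^+z$. The equations become $z=-z^0+\mathcal N(L^+z)$, where $z^0$ is the given residual and $\mathcal N$ is the second order Taylor remainder of $f$. On a ball of radius $CN^{-2\kappa-5}$ this is a contraction with constant $O(N^{-1})$. Its fixed point depends continuously on the data and gives a correction of size $O(N^{-\kappa-3})$. \qed

\begin{thm}[Feasibility]\label{thm:feas}
Let Assumptions \ref{asm:data}--\ref{asm:tol} hold, and let $(x,u)$ be a regular feasible pair of Problem $P^\gamma$. Then Problem $P_N$ has, for all large $N$, feasible points that converge to $(x,u)$, with $u^N\to u$ in $L^1$ and $I_N\to I(x,u)$.
\end{thm}

\noindent\textbf{Proof:} We measure states in the supremum norm and controls in $L^1$. By a diagonal argument, it suffices to find, for all large $N$, feasible points within any prescribed distance of $(x,u)$. Each modification made below can be chosen arbitrarily small in this sense. Convergence of the costs then follows from the boundedness of the controls.

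\emph{Step 1: a smooth, strictly feasible family.} By (a) and the implicit function theorem, there is a curve in $\cE^{-1}(0)$ tangent to the direction in (a). Moving slightly along it, we may assume that $\operatorname{ess\,sup}h(x,u)<0$, and that $\|d\|<\gamma$ if $\gamma>0$. Surjectivity, (b) and \eqref{eq:rank} persist, since they are open conditions.

The set of $v$ with $h(x(\half),v)<0$ is now open and nonempty. Fix $v$ in this set. In the second case of (c), choose it so that \eqref{eq:rank} holds, which is possible because the minors in \eqref{eq:rank} are polynomials in $v$. By (b), there are $v_1,\dots,v_\sigma$, with $\sigma=\dim S$, such that the vectors $\phi_{xx}[Gv_l,Gv_l]$ at $x(\half)$ form a basis of $S$.

The derivative of $\cE$ is continuous for the $L^1$ norm of the variations of $u$ and $d$. By density, there is a finite-dimensional family
\[
\pi(p)=(x^p(0),u^p,d^p),\qquad u^p=u+\sum_lp_l\eta_l,\qquad d^p=d+\sum_lp_ld_l,
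\]
with $\cE(\pi(p))=p+o(|p|)$. Here $x^p(0)\in\cM$ depends smoothly on $p$, the functions $\eta_l,d_l$ are smooth, and $\eta_l=0$ near $\half$. Let $x^p$ be the corresponding state, which stays in $\cM$. Fix $R_1>0$ so small that, for $|p|\le R_1$, we have $|\cE(\pi(p))-p|\le R_1/4$ and all the strict inequalities and rank properties above hold uniformly.

Now replace $u$ and $d$ by mollifications. Then use a convex combination with a smooth cutoff to make $u=v$ on a short interval around $\half$. These changes are small in $L^1$. The strict inequalities persist, because $h$ is convex in $u$ and uniformly continuous on bounded sets. We obtain a smooth family with
\begin{equation}\label{eq:p}
|\cE(\pi(p))-p|\le R_1/2\qquad\text{for }|p|\le R_1 .
\end{equation}

\emph{Step 2: a small oscillation.} The function $1/|1-2t|$ is not integrable on either side of $\half$. Hence, for each small $\varepsilon>0$, there are smooth functions $\chi_l^\pm$, $l=1,\dots,\sigma$, with pairwise disjoint compact supports in $\{0<|t-\half|<\varepsilon\}$, such that
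\[
\|\chi_l^\pm\|\le\varepsilon,\qquad \int_0^1\frac{(\chi_l^\pm)^2}{1-2t}\,dt=\pm1 .
\]
For $c\in\IR^\sigma$, put $c_l^\pm=\max(\pm c_l,0)$ and $\zeta=\sum_l\big((c_l^+)^{1/2}\chi_l^++(c_l^-)^{1/2}\chi_l^-\big)v_l$. The vector
\[
\mathcal Z(p,c)=\frac12\int_0^1\frac{\ee^{kt}}{1-2t}\,\phi_{xx}(x^p)[G\zeta,G\zeta]\,dt
\]
belongs to $S$. It equals $\Lambda(p)c+O(\varepsilon|c|)$, where $\Lambda(p)c=\half\ee^{k/2}\sum_lc_l\,\phi_{xx}[Gv_l,Gv_l]$, evaluated at $x^p(\half)$, is an isomorphism from $\IR^\sigma$ onto $S$. Choose first $R_2$ large and then $\varepsilon$ small. On the set $\Omega=\{|p|\le R_1,\ |c|\le R_2\}$ we then have $h(x^p,u^p\pm\zeta)<0$ and
\begin{equation}\label{eq:c}
\big|\Lambda(p)^{-1}(1-\Pi)\big(\cA(x^p,u^p,d^p)+\mathcal Z(p,c)\big)-c\big|\le R_2/2 .
\end{equation}

\emph{Step 3: the discrete dynamics.} For $(p,c)\in\Omega$ take
\[
u_j=u^p(t_j)+(-1)^j\zeta(t_j),\qquad x_j=X(t_j)+(-1)^jY(t_j),
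\]
where $X=\sum_{l=0}^KN^{-l}X^{[l]}$ and $Y=\sum_{l=1}^KN^{-l}Y^{[l]}$. Write $f^\pm=f(X\pm Y,u^p\pm\zeta)$. By \eqref{eq:alt}, the equations $(Dx)_j=f(x_j,u_j)+d^p(t_j)/N$ follow from
\[
DX=\half(f^++f^-)+N^{-1}d^p,\qquad -2N(1-2t)Y-DY=\half(f^+-f^-).
\]
Expand both in powers of $N^{-1}$ by means of \eqref{eq:taylor}. At order zero they are solved by
\[
X^{[0]}=x^p,\qquad Y^{[1]}=-\frac{G(x^p)\zeta}{2(1-2t)} .
\]
At order $l\ge1$, the first is a linear differential equation for $X^{[l]}$ whose source depends on $X^{[0]},\dots,X^{[l-1]}$ and $Y^{[1]},\dots,Y^{[l]}$. We solve it with $X^{[l]}(0)=0$. The second then expresses $(1-2t)Y^{[l+1]}$ through functions already found. By induction this expression vanishes outside the supports of the $\chi_l^\pm$, so $Y^{[l+1]}$ is smooth. All these functions depend continuously on $(p,c)$ in $\mathcal C^\infty$. Thus $x_0=x^p(0)$ and, uniformly on $\Omega$,
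\[
(Dx)_j=f(x_j,u_j)+N^{-1}d^p(t_j)+O(N^{-K}).
\]
In the first case of (c), take $K>\max(\nu,1)$. The dynamic constraint of Problem $P_N$ then holds for large $N$. Otherwise $\gamma=0$ and $d^p=0$, and we take $K=2\kappa+5$ and remove the residual by Lemma \ref{lem:exact}. In both cases the control points are continuous in $(p,c)$, satisfy $h(x_j,u_j)<0$, and obey
\[
x_j=x^p(t_j)+O(N^{-1}),\qquad \Delta_i=\dot x^p(t_i)-2(-1)^iY^{[1]}(t_i)+O(N^{-1}).
\]

\emph{Step 4: the boundary conditions.} Insert these expressions in \eqref{eq:balance}, and use \eqref{eq:cons} and $\phi(x_0)=0$. The cross terms are alternating Riemann sums and tend to zero. Hence, uniformly on $\Omega$,
\[
z_N:=N\ee^k\phi(x_N)\longrightarrow\cA(x^p,u^p,d^p)+\mathcal Z(p,c).
\]
Extend $\bm e$ smoothly off $\cM\times\cM$, and define the continuous map
\[
\Phi_N(p,c)=\Big(\big(\bm e(x_0,x_N),\Pi z_N\big),\ \Lambda(p)^{-1}(1-\Pi)z_N\Big).
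\]
Since $\Pi\mathcal Z=0$, Equations \eqref{eq:p} and \eqref{eq:c} show that $\mathrm{id}-\Phi_N$ maps $\Omega$ into itself for large $N$. By Brouwer's theorem, $\Phi_N$ has a zero. At this zero $\phi(x_N)=0$ and $\bm e(x_0,x_N)=0$, that is, $(x_0,x_N)\in\cB$. \qed

\begin{thm}[Consistency with Problem $P^\gamma$]\label{thm:cons}
Let Assumptions \ref{asm:data}--\ref{asm:tol} hold. Every sequence of feasible points of Problem $P_N$, with $N\to\infty$, has a convergent subsequence. Its limit $(x,u)$ is feasible for Problem $P^\gamma$, and $I(x,u)\le\liminf I_N$ along the subsequence.
\end{thm}

\noindent\textbf{Proof:} Write $(Dx)_j=f(x_j,u_j)+d_j/N$, where $|d_j|\le N\delta_N$.

\emph{Step 1: compactness.} By Assumption \ref{asm:data}, the sequences $x_j$, $u_j$ and $(Dx)_j$ are bounded, so \eqref{eq:apriori} holds. The midpoints $y_i$ are therefore equi-Lipschitz, and $|x_i-y_i|\le C/(N\rho_i)\le CN^{-1/2}$. The Arzel\`a--Ascoli theorem and weak$^*$ compactness give a convergent subsequence. Since $f$ is affine in $u$, Equation \eqref{eq:sum} yields $\dot x=f(x,u)$ in the limit. Convexity in $u$ gives $h(x,u)\le0$ and $I(x,u)\le\liminf I_N$, and $\cB$ is closed. This proves the theorem for $\gamma=\infty$. From now on $\gamma<\infty$, and we may assume that $d^N\to d$ weakly$^*$, with $\|d\|\le\gamma$.

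\emph{Step 2: distance from $\cM$.} Let $\tilde x(t)=x_0+\int_0^tf(x^N,u^N)\,ds$. By \eqref{eq:sum} and \eqref{eq:apriori}, $\|\tilde x-x^N\|\le CN^{-1/2}$. Assumption \ref{asm:inv} implies $|\phi_xf|\le C|\phi|$ on compact sets, and hence
\[
\Big|\frac d{dt}\phi(\tilde x)\Big|\le C|\phi(\tilde x)|+CN^{-1/2}.
\]
By Gronwall's inequality, $\phi(x_j)$ and $\phi(y_i)$ are $O(N^{-1/2})$. Since $\phi_x$ has full rank on $\cM$, the distances of these points from $\cM$ are of the same order. Lemma \ref{lem:balance}, Equation \eqref{eq:cons} and $\phi(x_0)=\phi(x_N)=0$ now give
\begin{equation}\label{eq:discretehidden}
\frac1N\sum_j\beta_j\phi_x(x_j)d_j+\frac1{2N}\sum_i\beta_is_i\,\phi_{xx}(y_i)[\Delta_i,\Delta_i]\longrightarrow0 .
\end{equation}

\emph{Step 3: direction of the large slopes.} Let $v_i$ be the solution in Lemma \ref{lem:slopes} for $z_j=u_j$, so that $|v_i|\le C/\rho_i$. Put $\epsilon_i=\Delta_i-f(y_i,v_i)$. Since $f$ is affine in the control and $|y_j-y_{j-1}|\le C/N$, we have for $j\ne m$
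\[
t_jf(y_{j-1},v_{j-1})+(1-t_j)f(y_j,v_j)=f(y_j,u_j)+O\Big(\frac1{N\rho_j}\Big)=f(x_j,u_j)+O\Big(\frac1{N\rho_j}\Big),
\]
with the convention $y_N=y_{N-1}$. It follows that $t_j\epsilon_{j-1}+(1-t_j)\epsilon_j=O(N^{-1}\rho_j^{-1})$. A second application of Lemma \ref{lem:slopes} gives $|\epsilon_i|\le CN^{-1}\rho_i^{-2}$. Replacing $\Delta_i$ by $f(y_i,v_i)$ in \eqref{eq:discretehidden} therefore causes an error of at most $CN^{-2}\sum_i\rho_i^{-2}=O(N^{-1/2})$.

\emph{Step 4: passage to the limit.} Apply $\Pi$ to \eqref{eq:discretehidden}. The form $\Pi\phi_{xx}[G\,\cdot,G\,\cdot]$ vanishes on $\cM$. By Step 2, the terms quadratic in $v_i$ thus contribute at most $CN^{-3/2}\sum_i\rho_i^{-1}$, which tends to zero. What remains of the second sum is $N^{-1}\sum_i(b_i+c_iv_i)$, where
\[
b_i=\half\beta_is_i\,\Pi\phi_{xx}[f_0,f_0](y_i),\qquad c_iv=\beta_is_i\,\Pi\phi_{xx}[f_0,Gv](y_i).
\]
Put $c_N=c_{N-1}$. Then $|c_i|\le C\rho_i$ and $|c_{i+1}-c_i|\le C/N$, so
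\[
\sum_ic_iv_i=\sum_jc_j\big(t_jv_{j-1}+(1-t_j)v_j\big)+O(\log N)=\sum_jc_ju_j+O(\log N).
\]
Here the exceptional index $j=m$ contributes $O(1)$. The expression that results is affine in $u_j$ and $d_j$, with uniformly convergent coefficients. Its limit is $\Pi\cA(x,u,d)$, which is therefore zero. \qed

\begin{thm}[Limit of the Bernstein method]\label{thm:limit}
Let Assumptions \ref{asm:data}--\ref{asm:tol} hold, and let Problem $P$ be feasible.
\begin{enumerate}
\item[(i)] We have $\liminf V_N\ge V^\gamma$. If no optimal solution of Problem $P$ satisfies \eqref{eq:hidden}, then $\liminf V_N>V$, and no sequence of feasible points converges to an optimal solution of Problem $P$.
\item[(ii)] If Problem $P^\gamma$ has a regular optimal solution, then Problem $P_N$ is solvable for all large $N$ and $V_N\to V^\gamma$. Every sequence of optimal solutions has a subsequence that converges to an optimal solution of Problem $P^\gamma$. If $F_{uu}$ is positive definite, the controls of this subsequence converge in $L^2$.
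\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} The feasible set of Problem $P_N$ is compact, so the minimum is attained whenever the set is nonempty. If $\liminf V_N$ is finite, Theorem \ref{thm:cons} gives a feasible pair of Problem $P^\gamma$ whose cost is at most $\liminf V_N$. Part (i) follows from this and from Theorem \ref{thm:cons}. In (ii), Theorem \ref{thm:feas} gives $\limsup V_N\le V^\gamma$, so the limits provided by Theorem \ref{thm:cons} are optimal. Finally, $\int F(t,x,u^N)\,dt\to\int F(t,x,u)\,dt$ along the subsequence. Together with weak convergence and strong convexity on bounded sets, this gives convergence in $L^2$. \qed

\begin{rem}\label{rem:fix}
Subject to regularity, Theorem \ref{thm:limit} justifies two ways of obtaining the correct limit. One is to choose $\delta_N\to0$ with $N\delta_N\to\infty$. The other is to delete the redundant terminal equations, as proposed for periodic problems in \cite{sternberg,groszanon}, and to apply the theorem with $r=0$.
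\end{rem}

\section{Costate estimation for Problem $P$}\label{sec:costate}

The covector mapping of \cite{source} estimates the costate at $t_j$ by $\lambda_j$, the multiplier of the $j$th dynamic constraint divided by $w$. For any $\delta_N\ge0$, the Karush--Kuhn--Tucker (KKT) conditions of Problem $P_N$ provide vectors $\lambda_j$ and $\mu_j\ge0$, with $\mu_j^\top h(x_j,u_j)=0$, such that
\begin{equation}\label{eq:lag}
I_N+w\sum_j\Big(\lambda_j^\top\big(f(x_j,u_j)-(Dx)_j\big)+\mu_j^\top h(x_j,u_j)\Big)
\end{equation}
is stationary with respect to $x_1,\dots,x_{N-1}$ and $u_0,\dots,u_N$. The constraint \eqref{eq:hidden} enters the NLP only through terms of order $1/N$. The multipliers must therefore be large to enforce it.

\begin{thm}[Divergence of the costate estimates]\label{thm:costate}
Let Assumptions \ref{asm:data}--\ref{asm:tol} hold with $\gamma<\infty$. Let KKT points of Problem $P_N$ converge to $(x,u)$, with $u^N\to u$ in $L^1$. Let $0<\tau<\half$, and suppose that $h(x,u)\le-\alpha<0$ on $[0,\tau]$. Suppose also that the map
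\begin{equation}\label{eq:variation}
\eta\longmapsto\Big(\xi(\tau),\ \int_0^\tau(F_x\xi+F_u\eta)\,dt\Big),\qquad \dot\xi=f_x\xi+G\eta,\quad\xi(0)=0,
\end{equation}
is onto $T_{x(\tau)}\cM\times\IR$. Then, for any indices $l=l_N$ with $t_l\to\tau$,
\[
\liminf_{N\to\infty}\frac{|\lambda_{l-1}|+|\lambda_l|}N>0 .
\]
The same holds for $\half<\tau<1$, with $[0,\tau]$ replaced by $[\tau,1]$ and $\xi(0)=0$ by $\xi(1)=0$.
\end{thm}

Surjectivity of \eqref{eq:variation} means that the linearization along the arc is controllable on $\cM$ and that the arc is not an extremal of Problem $P$.

\medskip
\noindent\textbf{Proof:} The scheme is invariant under reversal of time, so we take $\tau<\half$. Choose a finite-dimensional space $\mathcal U$ of smooth functions on which \eqref{eq:variation} is an isomorphism. Let $\eta^*\in\mathcal U$, with state $\xi^*$, be mapped to $(0,-1)$. We build a discrete version of this variation.

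\emph{Step 1: the discrete variation.} Let $\mathcal I$ be the set of $j<l$ at which some component of $h$ is active. Convergence in $L^1$ gives $|\mathcal I|=o(N)$. For $j\in\mathcal I$, choose a value $\bar u_j$ of $u$ at a nearby time, so that $h(x_j,\bar u_j)\le-\alpha/2$. Fix $K$ with $K\alpha/2>\|\xi^*\|\max_{h\le0}|h_x|$. For $\eta\in\mathcal U$, put $\eta_j=K(\bar u_j-u_j)$ if $j\in\mathcal I$ and $\eta_j=\eta(t_j)$ otherwise. Solve
\begin{equation}\label{eq:forward}
(D\xi)_j=f_x(x_j,u_j)\xi_j+G(x_j)\eta_j,\qquad j<l,\qquad \xi_0=0 .
\end{equation}
The ratios $t_j/(1-t_j)$, $j<l$, stay below a constant less than one. Hence $|\Delta_j(\xi)|\le C\max_{i\le j}|(D\xi)_i|$. By Gronwall's inequality, the solution of any recursion of this form and its slopes are bounded by a constant times the supremum of the source.

By \eqref{eq:sum}, the solutions of \eqref{eq:forward} converge uniformly to that in \eqref{eq:variation}. Let $\Theta$ be the orthogonal projection onto $T_{x(\tau)}\cM$, and let $I_N'=w\sum_{j<l}(F_x\xi_j+F_u\eta_j)$. The affine maps $\eta\mapsto(\Theta\xi_l,I_N')$ converge on $\mathcal U$ to the isomorphism \eqref{eq:variation}. We can therefore choose $\eta$, tending to $\eta^*$, such that $\Theta\xi_l=0$ and $I_N'=-1$. By convexity, $h_u(\bar u_j-u_j)\le-\alpha/2$ in each active component. The choice of $K$ then gives $\mu_j^\top(h_x\xi_j+h_u\eta_j)\le0$ for all $j<l$ and large $N$.

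\emph{Step 2: the normal component.} Equation \eqref{eq:cons} implies $\phi_xG=0$ and $\phi_{xx}[f,\xi]+\phi_xf_x\xi=-k\phi_x\xi$ near $\cM$. The slopes of $x_j$ and $\xi_j$ are bounded for $j<l$, and $\delta_N=O(N^{-1})$. Hence $\psi_j=\phi_x(x_j)\xi_j$ satisfies
\[
(D\psi)_j=\phi_x(x_j)(D\xi)_j+\phi_{xx}(x_j)[(Dx)_j,\xi_j]+O(N^{-1})=-k\psi_j+O(N^{-1}).
\]
So $\psi_l=O(N^{-1})$. Together with $\Theta\xi_l=0$, this gives $\xi_l=O(N^{-1})$, and then $\xi_{l-1}=O(N^{-1})$.

\emph{Step 3: stationarity.} Reset $\xi_j$ and $\eta_j$ to zero for $j\ge l$. The linearized dynamics now hold at all indices except $l-1$ and $l$, where the residual is $O(1)$. Differentiating \eqref{eq:lag} in this direction gives $0\le-1+Cw(|\lambda_{l-1}|+|\lambda_l|)$. \qed

\section{Examples}\label{sec:examples}

\subsection{Example 1: minimum-energy attitude maneuvers}

Let $q$ be a quaternion, identify $\omega\in\IR^3$ with a pure quaternion, and let $J=\operatorname{diag}(J_1,J_2,J_3)$ be positive definite. The problem is to minimize $I=\int_0^1|u|^2dt$ subject to
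\begin{equation}\label{eq:body}
\dot q=\half q\omega+\tfrac k2(1-|q|^2)q,\qquad J\dot\omega+\omega\times J\omega=u .
\end{equation}
The usual model has $k=0$. The state $x=(q,\omega)$ is prescribed at both ends, with unit quaternions. We exclude the trivial data for which $\omega\equiv0$ is feasible. The path constraints are $|x|^2\le R^2$ and $|u|^2\le R^2$.

Let $\phi$ be a smooth function of $|q|^2$ that vanishes only for $|q|=1$ and equals $\half(1-|q|^{-2})$ nearby. Then Assumption \ref{asm:inv} holds and $S=\{0\}$. On $\cM$ we have $|\phi_x|=1$ and $\phi_{xx}[f,f]=|\omega|^2/4$. The constraint \eqref{eq:hidden} becomes
\begin{equation}\label{eq:W}
|W|\le8\gamma\int_0^1\ee^{kt}dt,\qquad W:=\int_0^1\ee^{kt}(1-2t)|\omega|^2dt .
\end{equation}

\begin{thm}\label{thm:body}
Fix $J$, $k$, $\gamma$ and nontrivial boundary data, and let $R$ be sufficiently large. For all tolerances satisfying Assumption \ref{asm:tol}, the conclusions of Theorem \ref{thm:limit}(ii) hold for this problem. In particular, $V_N\to V$ if and only if some optimal maneuver satisfies \eqref{eq:W}.
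\end{thm}

\noindent\textbf{Proof:} We show that Problem $P^\gamma$ has optimal solutions and that all of them are regular. Until the end of Step 2 the path constraints are ignored.

\emph{Step 1: existence.} Take a smooth attitude path that meets the boundary conditions and is at rest on $[\frac14,\frac34]$. Inserting a rotation forth and back, of suitable amplitude, in $(\frac14,\frac12)$ or $(\frac12,\frac34)$ makes $W=0$. So the problem is feasible. Since $\frac d{dt}|J\omega|\le|u|$, a bound on the cost bounds $\omega$ in $H^1$. Minimizers exist by weak compactness.

\emph{Step 2: condition (a).} Let $\Rot(t)$ be the rotation matrix of $q(t)$. With the initial state fixed, variations of $u$ correspond one to one to Lipschitz variations $\varpi$ of $\omega$ with $\varpi(0)=0$. Up to isomorphisms, the variations of $\omega(1)$, $q(1)$ and $W$ are
\[
\varpi(1),\qquad\int_0^1\Rot\varpi\,dt,\qquad\int_0^1\ee^{kt}(1-2t)\,\omega\cdot\varpi\,dt .
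\]
If these were dependent, there would be $(c,\theta)\in\IR^3\times\IR$, not zero, with
\begin{equation}\label{eq:abnormal}
\Rot^\top c+\theta\ee^{kt}(1-2t)\omega\equiv0 .
\end{equation}
Setting $t=\half$ gives $c=0$, and then $\omega\equiv0$, which is excluded. So the derivative of $\cE$ is surjective without any variation of $d$. By the multiplier rule, each minimizer satisfies
\begin{equation}\label{eq:EL}
\Gamma:=-J\dot u+J\omega\times u+J(u\times\omega)=\Rot^\top c+\theta\ee^{kt}(1-2t)\omega
\end{equation}
for some $(c,\theta)$, with $\theta=0$ in the case of Problem $P$. By \eqref{eq:body} and \eqref{eq:EL}, it is analytic.

The pairs $(c,\theta)$ are bounded over all minimizers. Otherwise, dividing \eqref{eq:EL} by $|(c,\theta)|$ and passing to the limit in distributions would give \eqref{eq:abnormal}. Hence the optimal controls are bounded in $H^1$, and so in $L^\infty$. Take $R$ strictly larger than the resulting bounds on $|x|$ and $|u|$, for both $P$ and $P^\gamma$. The path constraints then change neither set of minimizers and are strictly inactive. For $\gamma=0$ the zero direction verifies (a). For $\gamma>0$ take $d'=-\varepsilon d$, with $\varepsilon$ small, and compensate by a variation of $u$.

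\emph{Step 3: conditions (b) and (c).} Condition (b) holds since $S=\{0\}$. Take any point of $\cM$ and any $v\ne0$, and suppose that \eqref{eq:rank} fails for every $\kappa$. By analyticity, along the trajectory with constant control $v$ there is a nonzero solution $\Psi=(\Psi_q,\Psi_\omega)$ of $\dot\Psi=\Psi f_x$ with $\Psi G\equiv0$, that is, $\Psi_\omega\equiv0$. The equation for $\Psi_\omega$ shows that $\Psi_q$ is orthogonal to $q\varpi$ for every $\varpi\in\IR^3$. So $\Psi_q=a(t)q$, with $a$ real and nowhere zero. The equation for $\Psi_q$ reads
\[
\dot aq+\half aq\omega=-\half aq\omega-kaq .
\]
Since $q\omega$ is orthogonal to $q$, we get $\omega\equiv0$. This contradicts $v\ne0$. \qed

\medskip
We now apply this result to specific maneuvers. Let $\bn$ be a unit vector, let $\epsilon>0$, and start from $q(0)=1$, $\omega(0)=0$.

\begin{thm}\label{thm:wrong}
In the setting of Theorem \ref{thm:body}, let $\gamma=0$; for instance, let $\delta_N=0$.
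\begin{enumerate}
\item[(i)] \emph{Spin-up.} Let $J$ be the identity, $k=0$, $\omega(1)=\epsilon\bn$ and $q(1)=\exp(\epsilon\bn/4)$. Then $V=\epsilon^2$, while $\lim V_N\ge3\epsilon^2$.
\item[(ii)] \emph{Rest-to-rest slew.} Let $k=0$, $\omega(1)=0$ and $q(1)=\exp(\epsilon\bn/2)$. If $J_1,J_2,J_3$ are distinct and $n_1n_2n_3\ne0$, then $\lim V_N>V$ for all sufficiently small $\epsilon$.
\item[(iii)] \emph{Stabilized slew.} For the boundary data of (ii) and $k\ne0$, the same conclusion holds for every $J$ and every $\bn$.
\end{enumerate}
In all three cases, if $\epsilon$ is sufficiently small, any KKT multipliers at optimal solutions of Problem $P_N$ satisfy $\liminf(|\lambda_{l-1}|+|\lambda_l|)/N>0$ whenever $t_l\to\tau\in(0,1)\setminus\{\half\}$.
\end{thm}

\noindent\textbf{Proof:} \emph{Step 1: the spin-up.} Here $u=\dot\omega$. By the Cauchy--Schwarz inequality, the constant torque $u=\epsilon\bn$ is the unique optimal control and $V=\epsilon^2$. The function $p(t)=t^{-1}-6t+8t^2$ satisfies $p(1)=3$ and
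\[
\dot p+p^2+18(1-2t)=-4t(1-t)(4t-1)^2\le0 .
\]
For every feasible maneuver, integration by parts gives
\[
0\le\int_0^1|\dot\omega-p\omega|^2dt=I+\int_0^1(\dot p+p^2)|\omega|^2dt-3\epsilon^2\le I-18W-3\epsilon^2 .
\]
The boundary term at $0$ vanishes because $\omega(t)=O(t)$. Hence $V^0\ge3\epsilon^2$, which proves (i).

\emph{Step 2: small extremals.} The construction in Step 1 of the previous proof can be carried out with $\omega=\epsilon\varphi(t)\bn$ and $\varphi$ independent of $\epsilon$. So $V\le V^0=O(\epsilon^2)$ in all three cases. We claim that, for small $\epsilon$,
\begin{equation}\label{eq:claim}
\text{a feasible maneuver with $I=O(\epsilon^2)$ that solves \eqref{eq:EL} with $\theta=0$ has $W\ne0$.}
\end{equation}
By Theorem \ref{thm:body}, this proves (ii) and (iii).

For such a maneuver, $\omega=O(\epsilon)$ and $\Rot$ is within $O(\epsilon)$ of the identity. Testing \eqref{eq:EL} against a fixed bump function gives $c=O(\epsilon)$, and then $u$ and $\dot u$ are uniformly $O(\epsilon)$. Thus $J^2\ddot\omega=-c+O(\epsilon^2)$. Also $\int_0^1\omega\,dt=2\log q(1)+O(\epsilon^2)$. In case (i) it follows that $\omega=\epsilon t\bn+O(\epsilon^2)$, so $W=-\epsilon^2/6+O(\epsilon^3)$. In cases (ii) and (iii) it follows that
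\[
\omega=\epsilon b\,\bn+O(\epsilon^2)\ \text{ in }\mathcal C^2,\qquad b(t)=6t(1-t),\qquad c=12\epsilon J^2\bn+O(\epsilon^2).
\]
The coefficient of $\epsilon^2$ in $W$ is then $\int_0^{1/2}(\ee^{kt}-\ee^{k(1-t)})(1-2t)b^2dt$, which is nonzero for $k\ne0$. This proves \eqref{eq:claim} in cases (i) and (iii).

\emph{Step 3: the next order in case (ii).} The definition of $\Gamma$, and the relation $\dot\Gamma=\Gamma\times\omega$, which follows from $\Gamma=\Rot^\top c$, give respectively
\begin{align*}
\Gamma&=-J^2\ddot\omega-3\epsilon^2b\dot b\,J(\bn\times J\bn)+O(\epsilon^3),\\
\Gamma&=\Gamma(\half)-12\epsilon^2b_1\,\bn\times J^2\bn+O(\epsilon^3),\qquad b_1(t)=\int_{1/2}^tb\,ds .
\end{align*}
Therefore $\bn\cdot\ddot\omega=\text{const}+\epsilon^2(12\vartheta_2b_1-3\vartheta_1b\dot b)+O(\epsilon^3)$, where, by Vandermonde's formula,
\[
\vartheta_i=\det[J^{-i}\bn,\bn,J^i\bn]=\frac{n_1n_2n_3}{(J_1J_2J_3)^i}\prod_{l<l'}(J_{l'}^i-J_l^i).
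\]
The numbers $\vartheta_1$ and $\vartheta_2$ are nonzero and have the same sign. Let $Z$ solve $\ddot Z=(1-2t)b$ with $Z(0)=Z(1)=0$. The functions $Z$, $b_1$ and $b\dot b$ are odd about $\half$. Since $\int_0^1(1-2t)b^2dt=0$ and $\omega$ vanishes at both ends,
\begin{align*}
W&=2\epsilon\int_0^1\ddot Z\,\bn\cdot\omega\,dt+O(\epsilon^4)=2\epsilon\int_0^1Z\,\bn\cdot\ddot\omega\,dt+O(\epsilon^4)\\
&=2\epsilon^3\Big(12\vartheta_2\int_0^1Zb_1\,dt-3\vartheta_1\int_0^1Zb\dot b\,dt\Big)+O(\epsilon^4).
\end{align*}
On $(0,\half)$ we have $Z<0$ by convexity, $b_1<0$ and $b\dot b>0$. The two terms in parentheses thus have the same sign, which proves \eqref{eq:claim}.

\emph{Step 4: the multipliers.} Every subsequence of optimal solutions has a further subsequence that converges, with controls in $L^2$, to a minimizer of Problem $P^0$. By \eqref{eq:claim}, this minimizer has $\theta\ne0$ in \eqref{eq:EL}. Let $\tau<\half$; the other case is symmetric. The map $\varpi\mapsto(\varpi(\tau),\int_0^\tau\Rot\varpi\,dt)$ is onto. So if \eqref{eq:variation} were not onto, we would have $\Gamma=\Rot^\top c'$ on $[0,\tau]$ for some $c'$. Subtracting this from \eqref{eq:EL} and using analyticity gives a relation \eqref{eq:abnormal} on $[0,1]$, which is impossible. Hence Theorem \ref{thm:costate} applies. \qed

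\begin{rem}
The optimal spin-up has $W=-\epsilon^2/6$. By Theorem \ref{thm:body}, the tolerance $\delta_N=\gamma/N$ gives the correct limit if and only if $\gamma\ge\epsilon^2/48$. The constant in a relaxation bound of order $1/N$ therefore decides which problem is being solved.
\end{rem}

\subsection{Example 2: attitude kinematics}

Now let the angular velocity be the control. The problem is to minimize $\int_0^1|u-t\bn|^2dt$ subject to
\[
\dot q=\half qu,\qquad q(0)=1,\qquad q(1)=\exp(\bn/4),\qquad |q|^2\le4,\quad|u|^2\le4 .
\]
Its solution is $u^*=t\bn$, $q^*=\exp(t^2\bn/4)$, and $V=0$. This is the same motion as the spin-up with $\epsilon=1$. However, with $\phi=\half(|q|^2-1)$ we now have $S(q)=\IR$ on $\cM$, so \eqref{eq:hidden} is void.

\begin{thm}\label{thm:kin}
For this problem, let $N\delta_N\to0$. Then $V_N\to0$, but $\liminf\sqrt N\,V_N>0$.
\end{thm}

\noindent\textbf{Proof:} The columns of $G$ span the tangent space of the sphere, and the path constraints are inactive, so (a) holds. Condition (b) is clear. The computation in Step 3 of the proof of Theorem \ref{thm:body}, with $\omega$ replaced by $v\ne0$, gives \eqref{eq:rank}. By Theorem \ref{thm:limit}, $V_N\to0$.

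For an optimal solution of Problem $P_N$, put $\xi_j=q_j-q^*(t_j)$. Then
\[
(D\xi)_j=\half\xi_ju_j+\half q^*(t_j)(u_j-t_j\bn)+O(N^{-1}).
\]
Equations \eqref{eq:sum} and \eqref{eq:apriori} and Gronwall's inequality give $\|\xi\|^2\le C(V_N+N^{-1})$. The same bound follows for $w\sum_j|(D\xi)_j|^2$. Next we use the identity
\[
|ta+(1-t)b|^2=(1-2t)\big((1-t)|b|^2-t|a|^2\big)+t(1-t)|a+b|^2 .
\]
Apply it to \eqref{eq:D}, drop the last term and sum over $j$. The result is
\[
\sum_j|(D\xi)_j|^2\ge\sum_i(s_i^2+N^{-1})|\Delta_i(\xi)|^2\ge2N^{-1/2}\sum_i|s_i||\Delta_i(\xi)|^2 .
\]
Hence $Y_N:=N^{-1}\sum_i|s_i||\Delta_i(\xi)|^2\le C(\sqrt N\,V_N+N^{-1/2})$. By \eqref{eq:discretehidden}, $N^{-1}\sum_is_i|\Delta_i(q)|^2\to0$. The same sum for the samples of $q^*$ tends to $\frac14\int_0^1(1-2t)t^2dt=-\frac1{24}$. The two sums differ by at most $C\sqrt{Y_N}+Y_N$, so $\liminf Y_N>0$. \qed

\section{Conclusions}\label{sec:conclusions}

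Under Assumptions \ref{asm:data}--\ref{asm:tol} and a regularity condition, the Bernstein direct method converges to Problem $P^\gamma$, which can differ from the problem that was discretized. A conserved quantity that is fixed at both ends leaves an integral constraint in the limit if its Hessian vanishes on the control directions and the tolerance is $O(1/N)$. The drift of the other conserved quantities is absorbed by oscillations of the control points near the middle of the interval. For torque-controlled attitude maneuvers the unrelaxed NLP is feasible and its optimal values converge, so a refinement study of the cost does not reveal the error. For the small maneuvers studied here, the growth of the multipliers does. We have not determined the limit when regularity fails, and the rates in Theorems \ref{thm:costate} and \ref{thm:kin} are proved only as lower bounds.

\begin{thebibliography}{99}

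\bibitem{cichella2021}
V.~Cichella, I.~Kaminer, C.~Walton, N.~Hovakimyan, and A.~M. Pascoal.
Optimal multivehicle motion planning using Bernstein approximants.
\emph{IEEE Transactions on Automatic Control}, 66(4):1453--1467, 2021.

\bibitem{source}
V.~Cichella, I.~Kaminer, C.~Walton, N.~Hovakimyan, and A.~M. Pascoal.
Costate estimation and covector mapping for Bernstein polynomial direct methods in optimal control.
arXiv:2611.00250, 2026.

\bibitem{polak}
E.~Polak.
\emph{Optimization: Algorithms and Consistent Approximations}.
Springer, 1997.

\bibitem{sternberg}
J.~Sternberg, S.~Gros, B.~Houska, and M.~Diehl.
Approximate robust optimal control of periodic systems with invariants and high-index differential algebraic systems.
In \emph{IFAC Symposium on Robust Control Design}, 2012.

\bibitem{groszanon}
S.~Gros and M.~Zanon.
Numerical optimal control with periodicity constraints in the presence of invariants.
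\emph{IEEE Transactions on Automatic Control}, 63(9), 2018.

\bibitem{bordalba}
R.~Bordalba, T.~Schoels, L.~Ros, J.~M. Porta, and M.~Diehl.
Direct collocation methods for trajectory optimization in constrained robotic systems.
\emph{IEEE Transactions on Robotics}, 39(1), 2023.

\bibitem{neuenhofen}
M.~P. Neuenhofen.
Quadratic integral penalty methods for numerical trajectory optimization.
arXiv:2208.09264, 2022.

\bibitem{sharma}
P.~Sharma, J.~Y.~M. Goh, B.~A\c{c}{\i}kme\c{s}e, and F.~Djeumou.
Transcription-induced failure modes in 6-DOF rocket landing trajectory optimization.
arXiv:2605.08420, 2026.

\bibitem{mordukhovich}
B.~S. Mordukhovich.
\emph{Variational Analysis and Generalized Differentiation II: Applications}.
Springer, 2006.

\bibitem{dalmaso}
G.~Dal~Maso.
\emph{An Introduction to $\Gamma$-Convergence}.
Birkh\"auser, 1993.

\bibitem{hlw}
E.~Hairer, C.~Lubich, and G.~Wanner.
\emph{Geometric Numerical Integration}.
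Springer, second edition, 2006.

\bibitem{baumgarte}
J.~Baumgarte.
Stabilization of constraints and integrals of motion in dynamical systems.
\emph{Computer Methods in Applied Mechanics and Engineering}, 1:1--16, 1972.

\end{thebibliography}

\end{document}
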